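# Sharp Convergence Rates of Coordinate Descent for Ramp Loss Linear Programming Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract** Xi, Huang, Suykens and Wang (Neural Process Lett 43:887–903, 2016) proposed a coordinate descent algorithm for the ramp loss linear programming support vector machine and stated that its objective values converge Q-linearly. We determine the true worst-case rate, and we modify the algorithm so that a stronger conclusion holds. With linearized subproblems, the original iterates always converge, the stopping test with tolerance η is met within o(1/η) sweeps, and the rate is Q-linear when at most two coordinates keep moving. These results are sharp. With three moving coordinates the method can reproduce the subtractive Euclidean algorithm, and on an open set of seven-sample problems it can converge arbitrarily slowly, whatever the coordinate order. The modified algorithm adds on average at most one sweep's number of coordinate steps per iteration and needs no problem constants. For every data set and starting point, it converges Q-linearly in conditional mean to the global optimal value. Its eventual contraction factor is 1 − Ω̃(1/κ), where κ is an error bound constant.

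**Keywords** Support vector machines · Ramp loss · Coordinate descent algorithm · Linear convergence · Continued fractions

## 1 Introduction

A support vector machine (SVM) [4] builds a classifier from data $\{(x_i,y_i)\}_{i=1}^m$, $y_i=\pm1$, by minimizing a regularizer plus a loss. The ramp loss bounds the influence of each sample [3], and $l_1$ regularization promotes sparsity. Huang et al. [11] combine the two in the ramp loss linear programming SVM (ramp-LPSVM). Its objective is piecewise linear and is a difference of convex (DC) functions. Xi et al. [21] minimize it one coordinate at a time. Their main result, Theorem 2, asserts Q-linear convergence of the objective values for every coefficient matrix. It gives no explicit factor and no optimality property of the limit.

Linear rates of coordinate descent are well understood when the nonsmooth convex part of the objective is separable. Luo and Tseng [15] derive them from error bounds, Wang and Lin [20] and Gladin and Ibodova [7] treat SVM duals, and Yuan [22] treats DC problems under an error bound assumption. The hinge terms of ramp-LPSVM are not separable, so these results do not apply. The closest result is due to Voráček and Werner [19]. For a version of coordinate descent on a maximum of affine functions, they prove convergence of the iterates and an $O(1/\eta)$ stopping bound under a boundedness assumption.

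Other methods aim at better limit points. Randomization yields directional stationary points in [6, 8, 17]. Methods that solve linear programs or perform simplex pivots can stabilize after finitely many changes [10, 11]. For convex problems, restarted first-order methods converge linearly [2], even when the error bound constant is unknown [1, 18].

This paper replaces the main theorem of [21] with three results.

- Theorem 1 gives what holds for the original algorithm on all data, and two sufficient conditions for a Q-linear rate.
- Theorem 2 proves an unconditional Q-linear rate in conditional mean, towards the global optimal value, for a modified algorithm that uses only coordinate steps. The eventual factor is explicit. The factor valid from the first iteration may be exponentially close to 1.
- Theorem 3 shows that Theorem 1 is sharp and that a modification is necessary. The original algorithm has no general rate for its objective values, even when it converges to a unique nondegenerate global minimizer. In particular, Theorem 2 of [21] is false as stated.

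It is classical that coordinate descent can stall on nonsmooth functions. Our examples never stall, and to our knowledge both their slow convergence and their link with continued fractions are new.

Section 2 describes the two algorithms. Section 3 treats the subproblems and the convergence analysis. Section 4 constructs the slow instances, and Section 5 concludes.

## 2 Coordinate Descent Algorithms for Ramp-LPSVM

### 2.1 Coordinate Descent Algorithm

Let $d=m+1$, $\xi=(\alpha,b)\in X=\mathbb R_+^m\times\mathbb R$ and $u^+=\max\{u,0\}$. For a kernel $K$, put
$$u_i(\xi)=1-y_i\Big(\sum_{j=1}^m\alpha_jy_jK(x_i,x_j)+b\Big)=1+c_i^T\xi .$$
Given $\mu>0$, ramp-LPSVM is the problem
$$f^*=\min_{\xi\in X}f(\xi),\qquad f(\xi)=\mu\sum_{j=1}^m\alpha_j+\frac1m\sum_{i=1}^m\min\{u_i(\xi)^+,1\}. \tag{1}$$
For a set $S\subseteq\{1,\dots,m\}$ of presumed outliers, define
$$F_S(\xi)=\mu\sum_j\alpha_j+\frac1m\sum_{i\notin S}u_i(\xi)^++\frac{|S|}m,\qquad v_S=\min_XF_S .$$
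Each $F_S$ is convex and $f\le F_S$. Equality holds at $\xi$ for $S=S(\xi):=\{i:u_i(\xi)>1\}$, so $f^*=\min_Sv_S$. Also $f=F_\emptyset-H$, where $H=\frac1m\sum_i(u_i-1)^+$ is convex.

Two ways of updating coordinate $j$ appear in [21]. We write $e_j$ for the $j$th unit vector.

**Rule E (exact).** Move to a minimizer of $f$ on $(\xi+\mathbb Re_j)\cap X$ if this strictly lowers $f$.

**Rule L (linearized).** Fix $\lambda\in[0,1]$. Let $s$ be $\lambda$ times the right derivative of $H$ along $e_j$ at $\xi$, plus $1-\lambda$ times the left derivative. Move to $\xi+te_j$, where $t$ is the feasible minimizer of $F_\emptyset(\xi+te_j)-st$ nearest to $0$. Repeat until $t=0$.

The implementation in [21] approximates the minimizer in rule L by backtracking, while its analysis treats the result as the optimum. We solve these one-variable problems exactly, which can be done by sorting breakpoints.

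> **Algorithm 1.** Coordinate descent [21].
>
> Given $\xi_0\in X$, obtain $\xi_{k+1}$ from $\xi_k$ by a *sweep*: visit each of the $d$ coordinates once, in any order, and apply the chosen rule.

The order may be random and may change between sweeps. We study the infinite sequence of iterates. The stopping test of [21] is first met at
$$N(\eta)=\min\{k:\|\xi_{k+1}-\xi_k\|_2\le\eta\}.$$
A sequence of gaps $G_k\ge0$ converges *Q-linearly* if $G_{k+1}\le qG_k$ for some $q<1$ and all large $k$.

### 2.2 The Modified Algorithm

We occasionally precede a sweep with a correction that lowers some $F_S$. The effort spent on it is set by a random level $J$. Section 3.1 defines the correction and the probabilities $p_J$.

> **Algorithm 2.** Corrected coordinate descent. Iteration $k$ starts from $\xi=\xi_k$.
>
> 1. Clip $b$ to $[-b_0,b_0]$, where $b_0=1+\max_i|\sum_j\alpha_jy_jK(x_i,x_j)|$.
> 2. Draw an integer $t\ge0$ with probability $2^{-t-1}$. Form $S$ from $S(\xi)$ by redrawing, with fair coins, the membership of the $\min\{t,m\}$ samples with smallest $|u_i(\xi)-1|$.
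> 3. Independently draw $J\ge1$ with probability $p_J$. With the remaining probability, go to step 5.
> 4. Run Algorithm 3 on $(\xi,S,J)$. Replace $\xi$ by the output if this lowers $f$.
> 5. Perform one sweep of Algorithm 1 to obtain $\xi_{k+1}$.

Step 1 changes neither $f(\xi)$ nor $S(\xi)$, so $f(\xi_k)$ is nonincreasing. Step 2 follows the idea of random branch selection in [10, 17]. It chooses $S(\xi)$ with probability at least $1/2$, and any given set with probability at least $4^{-m}$.

## 3 Algorithm Implementation

### 3.1 Solving Subproblems

The correction must remove a fixed fraction of the unknown gap $F_S(\xi)-v_S$, at a cost that does not grow as the gap shrinks. Define
$$w_j=\mu+\Big(\frac1m\sum_ic_{ij}^2\Big)^{1/2},\qquad \|v\|_w^2=\sum_{j=1}^dw_j^2v_j^2 .$$
Then $F_S$ is $w_j$-Lipschitz in coordinate $j$. Since $c_{ij}^2\le mw_j^2$, we also have $|c_i^Tv|\le d\|v\|_w$. By Hoffman's bound [9], there is a least finite $\kappa_S\ge1$ such that
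$$\operatorname{dist}_w(\xi,\operatorname{argmin}_XF_S)\le\kappa_S\,(F_S(\xi)-v_S)\qquad(\xi\in X). \tag{2}$$
The algorithm does not use $\kappa_S$.

Call the $2m$ numbers $|u_i(\xi)|$ and $w_i\alpha_i$ the *residuals* of $\xi$. The key observation is that one of them reveals the size of the gap.

**Proposition 1** *If $\xi\in X$ and $G=F_S(\xi)-v_S>0$, then some residual $s$ of $\xi$ satisfies $G/d\le s\le2d\kappa_SG$.*

*Proof* Call a residual large if it exceeds $2d\kappa_SG$. Let $s$ be the greatest residual that is not large, with $s=0$ if there is none. Choose a minimizer $\xi^\circ$ of $F_S$ with $\|\xi^\circ-\xi\|_w\le\kappa_SG$, and put $\xi'=2\xi^\circ-\xi$.

If $|u_i(\xi)|$ is large, then $u_i$ keeps its sign on $[\xi,\xi']$, so $u_i(\xi')^+=2u_i(\xi^\circ)^+-u_i(\xi)^+$. For the other indices, use the inequality $(2a-u)^+\le2a^+-u^++|u|$. Extending $F_S$ to $\mathbb R^d$ by its formula, we obtain
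$$F_S(\xi')\le2v_S-F_S(\xi)+s=v_S-G+s .$$
Moreover $\alpha_j'\ge-\alpha_j$, and $\alpha_j'<0$ is possible only if $w_j\alpha_j$ is not large. Setting the negative $\alpha_j'$ to zero therefore gives a feasible point and raises $F_S$ by at most $ms$. Hence $v_S\le v_S-G+ds$. □

We locate the right scale by bisection. For $J\ge1$, set
$$R=2^J,\quad B_J=\lceil\log_2(16d^2J)\rceil,\quad T_J=\lceil3Rd\ln(8JB_J)\rceil,\quad p_J=\frac{d}{J^2(J+1)B_JT_J}. \tag{3}$$
Since $T_J\ge d$, we have $\sum_Jp_J\le1$.

For $\delta>0$, let $F_{S,\delta}$ be obtained from $F_S$ by replacing $u^+$ with its smoothing $\max_{0\le a\le1}(au-\delta a^2/2)$ [16]. Then $F_S-\delta/2\le F_{S,\delta}\le F_S$. Consider
$$\Phi(\zeta)=F_{S,\delta}(\zeta)+\frac{\|\zeta-\xi\|_w^2}{16R^2\delta},\qquad\Phi^*=\min_X\Phi .$$
The $j$th partial derivative of $\Phi$ is Lipschitz in $\zeta_j$ with constant $L_j=9w_j^2/(8\delta)$. In the norm $\|v\|_L^2=\sum_jL_jv_j^2$, the function $\Phi$ is strongly convex with parameter $\chi=1/(9R^2)$.

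Under these two conditions, the accelerated proximal coordinate gradient method of Lin, Lu and Xiao [14, Algorithm 2 and Theorem 1], started at $\xi$, produces feasible points $\zeta_T$ with
$$\mathbb E\Phi(\zeta_T)-\Phi^*\le\Big(1-\frac{\sqrt\chi}d\Big)^T\Big(\Phi(\xi)-\Phi^*+\frac\chi2\|\xi-\zeta^*\|_L^2\Big)\le2e^{-T/(3Rd)}(\Phi(\xi)-\Phi^*). \tag{4}$$
Here $\zeta^*$ minimizes $\Phi$ on $X$, and the second inequality uses strong convexity. When the values $u_i$ are maintained, each step needs one column of $(c_{ij})$ and $O(m)$ operations.

A *trial at scale $\delta$* runs $T_J$ steps of this method. It *succeeds* if its output $\zeta$ satisfies $F_S(\zeta)\le F_S(\xi)-\delta$.

> **Algorithm 3.** Correction of $(\xi,S,J)$. Repeat the following $J$ times, then return $\xi$.
>
> 1. List the distinct numbers $2^ls$, where $s$ is a positive residual of $\xi$ and $l$ is an integer with $|l|\le\log_2(16dR)$, as $\delta_1<\dots<\delta_M$. Set $\mathrm{lo}=0$ and $\mathrm{hi}=M+1$.
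> 2. While $\mathrm{hi}-\mathrm{lo}>1$, run a trial from $\xi$ at scale $\delta_i$, where $i=\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$. Set $\mathrm{lo}=i$ if it succeeds, and $\mathrm{hi}=i$ otherwise.
> 3. If $\mathrm{lo}>0$, replace $\xi$ by the output of the trial at scale $\delta_{\mathrm{lo}}$.

**Proposition 2** *Algorithm 3 uses at most $JB_JT_J$ coordinate steps. If $2^J\ge\kappa_S$, then with probability at least $1/2$ it multiplies the gap $F_S(\xi)-v_S$ by at most $(7/8)^J$.*

*Proof* We have $M\le2m(2J+9+2\log_2d)<16d^2J$. Each bisection therefore uses at most $B_J$ trials, which proves the first claim.

Let $R\ge\kappa_S$, and let $G>0$ be the current gap. Call a scale *safe* if $\delta\le G/4$. For a safe scale, move the fraction $4\delta/G$ of the way from $\xi$ to a nearest minimizer of $F_S$. By (2) and convexity, the distance travelled is at most $4R\delta$, and $F_S$ falls by at least $4\delta$. Hence $\Phi^*\le F_S(\xi)-3\delta$.

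By (3), (4) and Markov's inequality, the output of the trial satisfies $\Phi(\zeta)\le(\Phi(\xi)+\Phi^*)/2$, except with probability at most $1/(2JB_J)$. Since $\Phi(\xi)\le F_S(\xi)$, this inequality gives
$$F_S(\zeta)\le\Phi(\zeta)+\delta/2\le F_S(\xi)-\delta .$$
The failure bound holds conditionally on all earlier trials. Thus, with probability at least $1/2$, every trial run at a safe scale succeeds.

By Proposition 1, the list contains a scale $\delta_i\in(G/8,G/4]$. On the event just described, $\mathrm{hi}>i$ throughout the bisection, so at its end $\mathrm{lo}\ge i$. The gap then falls by at least $\delta_{\mathrm{lo}}>G/8$. This applies to each of the $J$ repetitions. □

The expected number of additional coordinate steps in one iteration of Algorithm 2 is at most
$$\sum_Jp_JJB_JT_J=d\sum_J\frac1{J(J+1)}=d .$$
Sorting a list costs $O(m(J+\log d)B_J)=O(mB_JT_J)$. The expected additional work per iteration is therefore $O(m^2)$, and no linear system is solved.

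### 3.2 Convergence Analysis

Let $Z_j$ be the set of $\xi\in X$ for which $t=0$ is a feasible minimizer of $F_\emptyset(\xi+te_j)-st$, for some subgradient $s$ of $t\mapsto H(\xi+te_j)$ at $0$. The points of $Z=\bigcap_jZ_j$ are *coordinatewise critical*.

**Theorem 1** *Run Algorithm 1 with rule L, for any data, starting point and coordinate orders.*

*(1) The iterates follow a path of finite length and converge to some $\bar\xi\in Z$. Moreover, $N(\eta)=o(1/\eta)$ as $\eta\to0$.*

*(2) The gaps $f(\xi_k)-f(\bar\xi)$ converge Q-linearly if either (a) at most two coordinates change infinitely often, or (b) $f\le f(\bar\xi)$ at all points of $Z$ near $\bar\xi$.*

*Proof* Partition $X$ into finitely many *cells* according to the signs of the affine functions $u_i$, $u_i-1$ and $\alpha_j$. The one-sided coordinate derivatives of $F_\emptyset$ and $H$ are constant on each cell. On passing to the closure of a cell, the one-variable subdifferentials and normal cones can only grow. Hence $Z_j$ contains the closure of every cell that it meets, and it is closed.

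(1) The slopes of the functions $t\mapsto F_\emptyset(\xi+te_j)-st$ in rule L belong to a finite set. Let $\sigma>0$ be a lower bound for their nonzero absolute values. Up to an additive constant, each such function majorizes $f(\xi+te_j)$, with equality at $t=0$. It has no flat piece between $0$ and its nearest minimizer. A step $t$ therefore lowers $f$ by at least $\sigma|t|$.

A nonzero step ends at a zero of some $u_i$ or $\alpha_j$ that is nonconstant along the line. A line has finitely many such points, so every visit terminates. If $\ell_k$ is the length of the path from $\xi_k$ to $\xi_{k+1}$, then
$$\sigma\ell_k\le f(\xi_k)-f(\xi_{k+1}). \tag{5}$$
Thus $\sum_k\ell_k\le f(\xi_0)/\sigma$, and the path converges to a point $\bar\xi$. Each visit to $j$ ends in the closed set $Z_j$, so $\bar\xi\in Z$. Finally, $\eta N(\eta)\le\sum_k\min\{\eta,\ell_k\}$, which tends to $0$ by dominated convergence.

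(2) We may assume that every sweep changes the point, since otherwise the sequence is eventually constant. Choose a ball $V$ centred at $\bar\xi$ in which those of the functions $u_i$, $u_i-1$, $\alpha_j$ that are nonzero at $\bar\xi$ have no zero. Eventually the path stays in $V$. Contractions about $\bar\xi$ preserve the cells in $V$, and $f-f(\bar\xi)$ is positively homogeneous about $\bar\xi$ there.

(a) Eventually the path lies in a coordinate plane through $\bar\xi$. Repeating a visit immediately does nothing, so the nontrivial visits alternate between the two coordinates. Each ends on one of finitely many rays from $\bar\xi$ in this plane. Hence two visits to the same coordinate end at points $\bar\xi+v$ and, later, $\bar\xi+\theta v$. Strict descent gives $0<\theta<1$.

A step of rule L is determined by the cells it meets, so contraction by $\theta$ maps visits to visits. The path from $\bar\xi+\theta v$ is therefore the contraction of the path from $\bar\xi+v$. The ratios of the gaps after consecutive nontrivial visits are then periodic, and each is below $1$. Every sweep contains a nontrivial visit, which proves the claim.

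(b) For large $k$, let $C_j$ be the closure of the cell in which the visit to $j$ in sweep $k$ ends. The polyhedron $\bigcap_jC_j$ lies in $Z$ and contains $\bar\xi$. Also $\operatorname{dist}(\xi_k,C_j)\le\ell_k$ for each $j$. There are finitely many tuples $(C_j)$, so Hoffman's bound gives points $\zeta_k\in Z$ with $\|\xi_k-\zeta_k\|=O(\ell_k)$. In particular $\zeta_k\to\bar\xi$. For large $k$, Lipschitz continuity of $f$ and (5) give
$$f(\xi_k)-f(\bar\xi)\le f(\xi_k)-f(\zeta_k)=O\big(f(\xi_k)-f(\xi_{k+1})\big),$$
which is Q-linear convergence. □

Algorithm 2 needs neither condition. Let $\mathbb E_k$ denote expectation conditional on the history up to $\xi_k$. Put
$$J_S=\max\{1,\lceil\log_2\kappa_S\rceil\},\qquad\gamma_S=p_{J_S}/32,\qquad\gamma^*=\min\{\gamma_S:v_S=f^*\}.$$
For $J=J_S$ we have $2^J\le2\kappa_S$, and each of $J$, $B_J$ and $\ln(8JB_J)$ is $O(\ln(2m\kappa_S))$. By (3), there is an absolute constant $c>0$ such that
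$$\gamma_S\ge\frac{c}{\kappa_S\ln^5(2m\kappa_S)} .$$

**Theorem 2** *Run Algorithm 2 for any data, kernel and starting point.*

*(1) For every $k\ge0$, with $S=S(\xi_k)$,*
$$\mathbb E_k[f(\xi_{k+1})-v_S]\le(1-\gamma_S)(f(\xi_k)-v_S).$$

*(2) There is $q<1$, depending only on problem (1) and $f(\xi_0)$, such that for every $k\ge0$,*
$$\mathbb E_k[f(\xi_{k+1})-f^*]\le q\,(f(\xi_k)-f^*).$$

*(3) Almost surely, the inequality in (2) holds with $q=1-\gamma^*$ from some index on, and both $f(\xi_k)-f^*$ and $\operatorname{dist}(\xi_k,\operatorname{argmin}_Xf)$ are $O((1-\gamma^*)^k)$.*

*Proof* (1) With probability at least $p_{J_S}/4$, the algorithm draws the set $S(\xi_k)$ and the level $J_S$, and the reduction in Proposition 2 occurs. Since $f\le F_S$, with equality at the start of the correction, $f$ then falls by at least $(f(\xi_k)-v_S)/8$. In all other cases $f$ does not increase.

(2) If $v_{S(\xi_k)}=f^*$, part (1) gives the factor $1-\gamma^*$. Otherwise $f(\xi_k)-f^*\ge\Delta$, where
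$$\Delta=\min\{v_S-f^*:v_S>f^*\}>0 .$$
If this set is empty, put $\Delta=\infty$; the second case then does not occur.

Fix $S^*$ with $v_{S^*}=f^*$. Since $\mu\|\alpha\|_1\le f(\xi_0)$, the points obtained in step 1 lie in a fixed bounded set. On it, $F_{S^*}-f^*\le D$ for some $D$. Fix $J$ with $2^J\ge\kappa_{S^*}$ and $(7/8)^JD\le\Delta/2$. With probability at least $4^{-m}p_J/2$, the algorithm draws $S^*$ and $J$ and reaches a value at most $f^*+\Delta/2$. This at least halves the gap. We may therefore take $q=1-\min\{\gamma^*,4^{-m-1}p_J\}$.

(3) By (2) and monotonicity, $f(\xi_k)\to f^*$ almost surely. The first index $k_0$ with $f(\xi_{k_0})<f^*+\Delta$ is thus an almost surely finite stopping time. For $k\ge k_0$ we have $v_{S(\xi_k)}=f^*$, so part (1) gives the factor $1-\gamma^*$. Consequently
$$(1-\gamma^*)^{-n}\big(f(\xi_{k_0+n})-f^*\big),\qquad n\ge0,$$
is a nonnegative supermartingale, and it is almost surely bounded. For $k\ge k_0$, every minimizer of $F_{S(\xi_k)}$ minimizes $f$, so the error bound (2) gives the estimate of the distance. □

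### 3.3 Other Discussions

Inequality (5) plays the role of the energy estimate in [19]. Condition (b) of Theorem 1 is a form of the separation of isocost surfaces used by Luo and Tseng [15]. The proof shows that their other hypothesis, an error bound, holds automatically here.

The gap in the proof of [21, Theorem 2] is in its inequality (21), which bounds the remaining distance by a fixed multiple of the progress in one sweep. This fails when the path creeps along a set of coordinatewise critical points on which $f$ is not constant.

The constant $q$ in Theorem 2 includes the price of a random search over outlier sets, and we do not claim polynomial-time global optimization. Part (1) has no factor $4^{-m}$. It says that each iteration achieves, in expectation, at least the fraction $\gamma_S$ of the decrease guaranteed by solving the whole linear program $\min_XF_S$, as the DC algorithm of [11] does.

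## 4 Slowly Convergent Instances

### 4.1 Data and Starting Solutions

Take $m=7$, $\mu=1/30$ and the linear kernel on $\mathbb R^3$. Let $y_1=\dots=y_6=1$ and $y_7=-1$. Writing $\mathbf1=(1,1,1)^T$ and $z_i=y_ix_i$, define the data set $\mathcal D_\beta$ by
$$z_j=2e_j,\qquad z_{3+j}=\mathbf1-(1+\beta)e_j\quad(j=1,2,3),\qquad z_7=\tfrac{2-\beta}3\mathbf1 .$$
We use $\mathcal D_1$, and all data sets whose inputs lie in a sufficiently small open neighbourhood $\mathcal O$ of those of $\mathcal D_{3/2}$.

Let $A=(z_{3+i}^Tz_j)_{i,j\le3}$. For $\mathcal D_\beta$,
$$A=2\big(\mathbf1\mathbf1^T-(1+\beta)I\big),\qquad A^{-1}=\frac1{2(1+\beta)}\Big(\frac{\mathbf1\mathbf1^T}{2-\beta}-I\Big).$$
All our instances therefore satisfy
$$A^{-1}\ge0\ \text{entrywise},\qquad A_{ij}>1,\qquad1\le-A_{ii}/A_{ij}\le2\qquad(i\ne j). \tag{6}$$
On $\mathcal O$ we may also assume $-A_{ii}/A_{ij}\ge5/4$.

**Proposition 3** *For each of these instances, $f$ has a unique minimizer $\xi^*$. Define*
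$$U=\{r\in\mathbb R_+^3:\mathbf1^TA^{-1}r<1\},\qquad\xi(r)=\xi^*+(A^{-1}r,0,\dots,0).$$
*For $r\in U$, the gap $f(\xi(r))-f^*$ equals $G(r):=\mu\mathbf1^TA^{-1}r$. Under either rule, a visit to a coordinate $j>3$ leaves $\xi(r)$ unchanged. A visit to $j\le3$ replaces $r$ by*
$$r-\tau Ae_j\in U,\qquad\tau=\min_{i\ne j}r_i/A_{ij}. \tag{7}$$

*Proof* First take $\mathcal D_\beta$ with $\beta\in\{1,3/2\}$. Set $\alpha_4=\dots=\alpha_7=0$ and solve $u_4=\dots=u_7=0$ for $(\alpha_1,\alpha_2,\alpha_3,b)$. This system is nonsingular, because $A$ is invertible and $u_7-(u_4+u_5+u_6)/3=2b$. Its solution $\xi^*$ has $b^*=0$ and $\alpha_j^*=1/(2(2-\beta))$ for $j\le3$. There $u_1,u_2,u_3\le-1$.

The transposed system is
$$\sum_{i=4}^7\nu_iy_i=0,\qquad\sum_{i=4}^7\nu_iz_i^Tz_j=\mu\quad(j\le3).$$
Its solution is $\nu_4=\nu_5=\nu_6=\nu_7/3=\mu/(4(2-\beta))$, for which $\sum_i\nu_iz_i=\mu\mathbf1/2$. Hence $0<\nu_i<1/7$, and $\sum_i\nu_iz_i^Tz_j<\mu$ for $j\ge4$.

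Both solutions depend continuously on the data. So on a small $\mathcal O$ these strict inequalities persist, the first three $\alpha_j^*$ stay positive, and $\|\alpha^*\|_1<3.2$. For all $\xi\in X$,
$$F_\emptyset(\xi)\ge\mu\sum_j\alpha_j+\sum_{i=4}^7\nu_iu_i(\xi)\ge\sum_{i=4}^7\nu_i ,$$
with equality throughout exactly at $\xi^*$. If some $u_i\ge1$, then $f\ge1/7>F_\emptyset(\xi^*)$. Everywhere else $f=F_\emptyset$. Thus $\xi^*$ is the unique minimizer of $f$.

Now let $r\in U$. At $\xi(r)$ we have $u_{3+i}=-r_i$ for $i\le3$. Since $A^{-1}r\ge0$ and $z_7^Tz_j>0$ for $j\le3$, we have $u_7\le0$. For small $\mathcal O$, also $u_1,u_2,u_3<0$. The loss therefore vanishes. This gives the formula for the gap, and also $f(\xi(r))<4.2/30<1/7$. It follows that both rules minimize $F_\emptyset$ along the coordinate line.

A coordinate $j>3$ can lower neither the loss nor the penalty. For $j\le3$, increasing $\alpha_j$ raises $F_\emptyset$. Decreasing $\alpha_j$ by at most $\tau$ keeps $r$ in $U$ and lowers $F_\emptyset$ at rate $\mu$. Beyond $\tau$, the slope is at least $-\mu+\min_{i\ne j}A_{ij}/7>0$. This proves (7). □

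### 4.2 Lower Bounds

**Theorem 3** *Start Algorithm 1 at $\xi(r)$, and put $G_k=f(\xi_k)-f^*$. The following statements hold under either rule, simultaneously for all sequences of coordinate orders.*

*(1) For $\mathcal D_1$ and for each data set in $\mathcal O$, almost every $r\in U$ gives $\xi_k\to\xi^*$ and $\limsup_kG_{k+1}/G_k=1$.*

*(2) For each data set in $\mathcal O$ and each positive sequence $\varepsilon_k\to0$, some $r\in U$ gives $\xi_k\to\xi^*$ and $G_k\ge\varepsilon_k$ for all large $k$.*

*(3) For $\mathcal D_1$ and almost every $r\in U$, the convergence is not even R-linear:*
$$G_k\ge\exp\Big(-\Big(\frac{\pi^2}4+o(1)\Big)\frac k{\ln k}\Big).$$

*(4) For $\mathcal D_1$ and each positive function $\omega$ with $\omega(\eta)\to0$ as $\eta\to0$, some $r\in U$ gives $N(\eta)\ge\omega(\eta)/\eta$ along a sequence $\eta\to0$.*

*Proof* We first describe the dynamics. Call a visit with $\tau>0$ a *move*. Let $P_i$ be the cone where $r_i=0$ and the other two entries are positive. By (7), only coordinate $i$ can move from $P_i$. Its move ends in some $P_l$ with $l\ne i$, unless the minimum in (7) is tied. So a run from $P_i$ follows the same path for all orders. If no tie occurs, every sweep contains between one and three moves.

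For $i\ne l$, the linear map
$$W_{il}\,r=r-(r_i/A_{ii})Ae_i$$
is a bijection from $P_l$ onto the set of points of $P_i$ whose move ends in $P_l$, and it inverts that move. The points of $P_i$ that ever produce a tie therefore lie on countably many rays.

From a point with three positive entries, the first move is given by one of finitely many linear maps of rank two. Preimages of planar null sets under these maps are null. It thus suffices to prove the almost-everywhere statements for tie-free runs that start in some $P_i$.

For such a run, let $j_t$ and $\tau_t$ be the coordinate and the length of move $t\ge1$. This move lowers $G$ by $\mu\tau_t$ and sets $r_{j_t}=-A_{j_tj_t}\tau_t$. By (6) and (7),
$$\tau_{t+1}\le\frac{-A_{j_tj_t}}{A_{j_tj_{t+1}}}\,\tau_t\le2\tau_t. \tag{8}$$
Call move $t+1$ a *return* if $j_{t+2}=j_t$. For a return, the first inequality in (8) is an equality. Hence $\tau_{t+1}\ge\tau_t$, and on $\mathcal O$ even $\tau_{t+1}\ge\frac54\tau_t$.

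Since $\sum_t\tau_t<\infty$, the vector $r$ converges. If one of its entries had a positive limit, that coordinate would eventually never move. All late moves would then be returns, contradicting $\tau_t\to0$. So every tie-free run converges to $\xi^*$.

(1) Fix $n>4$. Suppose that before move $t$ the positive entries of $r$ satisfy $r_l<\rho r_p$. By (7) and (8), moves $t,\dots,t+n$ have total length at most $2^{n+1}r_l$. For sufficiently small $\rho=\rho(n)>0$, they leave $r_p$ positive throughout, so moves $t+1,\dots,t+n$ are returns.

By homogeneity, we may draw the start uniformly from the segment $P_i\cap\{\|r\|_1=1\}$. Composing the maps $W$ shows that the starts with prescribed $j_1,\dots,j_t$ form a segment
$$\Big\{\frac{s_1g_1+s_2g_2}{s_1\|g_1\|_1+s_2\|g_2\|_1}:s_1,s_2>0\Big\}.$$
Here $g_1,g_2\ge0$ are linearly independent, and $(s_1,s_2)$ is proportional to the pair of positive entries before move $t$. Label them so that $\|g_2\|_1\ge\|g_1\|_1$. Then $s_2<\rho s_1$ holds on at least the fraction $\rho/(1+\rho)$ of this segment. (This type of estimate is familiar from Kerckhoff's work on interval exchanges [12].)

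Thus, given $j_1,\dots,j_t$, moves $t+1,\dots,t+n$ are all returns with probability at least $\rho/(1+\rho)$. This event is determined by $j_1,\dots,j_{t+n+1}$. Applying the bound to successive blocks shows that, almost surely, it occurs for arbitrarily large $t$.

For such a $t$, consider the sweep after the one that contains move $t-1$. Its moves are among $t,\dots,t+4$, so by (8) it lowers $G$ by at most $31\mu\tau_t$. The moves $t+5,\dots,t+n$ are still to come, so the remaining gap is at least $(n-4)\mu\tau_t$. The ratio of gaps over this sweep is therefore at least $(n-4)/(n+27)$. Letting $n\to\infty$ proves (1).

(2) We first show that every sequence $(j_t)$ with $j_{t+1}\ne j_t$ and infinitely many non-returns is realized by a tie-free run. The sets
$$\big(W_{j_1j_2}\cdots W_{j_{t-1}j_t}\overline{P_{j_t}}\big)\cap\{G=\mu/2\}$$
are nonempty, compact and nested, so they have a common point $r\in U$. For distinct $i,l,p$, the formula for $W$ shows that $W_{il}W_{lp}$ maps $\overline{P_p}\setminus\{0\}$ into $P_i$. Hence $r\in W_{j_1j_2}\cdots W_{j_{t-1}j_t}P_{j_t}$ for infinitely many $t$, and so for all $t$. This $r$ realizes the sequence.

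Choose integers $0=t_0<t_1<\cdots$ such that, for $n\ge1$,
$$\varepsilon_k\le6^{-n-1}\mu/2\quad\text{whenever }3k>t_n .$$
Take a run in which the moves $t_n+1$, $n\ge1$, are non-returns and all other moves after the first are returns.

Within the block of moves $t_n+1,\dots,t_{n+1}$, the lengths grow by factors of at least $5/4$. Their sum is thus at most $5\tau$, where $\tau$ is the last length. If $i$ is the last coordinate moved, then at the end of the block (6) gives
$$-A_{ii}\tau=r_i=\sum_jA_{ij}(A^{-1}r)_j\le-A_{ii}\,\mathbf1^TA^{-1}r .$$
The remaining gap is therefore at least $\mu\tau$, so each block divides the gap by at most $6$. Since $k$ sweeps contain at most $3k$ moves, $t_n<3k\le t_{n+1}$ implies $G_k\ge6^{-n-1}\mu/2\ge\varepsilon_k$.

(3) For $\mathcal D_1$, a move acts on the unordered pair of positive entries by
$$(s,s')\mapsto(\min\{s,s'\},\,|s-s'|).$$
This is the subtractive Euclidean algorithm. The move has length $\min\{s,s'\}/2$, and $G=\mu(s+s')/2$.

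Up to scaling, the initial pair is $(1,\theta)$ with $\theta=[0;a_1,a_2,\dots]$ irrational. Let $Q_n$ be the denominators of its convergents. Put $\rho_{-1}=1$, $\rho_0=\theta$ and $\rho_n=\rho_{n-2}-a_n\rho_{n-1}$. After $t_n=a_1+\dots+a_n$ moves the pair is $(\rho_{n-1},\rho_n)$. The standard estimate for convergents gives $\rho_{n-1}>1/(2Q_n)$.

For almost every $\theta$, the theorems of Lévy [13] and of Diamond and Vaaler [5] state that
$$\ln Q_n\sim\frac{\pi^2n}{12\ln2},\qquad t_n-\max_{i\le n}a_i\sim\frac{n\ln n}{\ln2}.$$
Let $n$ be the least index with $t_n\ge3k$. Since $t_{n-1}<3k$, the second relation gives $n\le(3\ln2+o(1))k/\ln k$. The gap $G_k$ is at least a constant times $1/Q_n$, so the first relation proves (3).

(4) Start at $r=(0,1,\theta)\in U$, keep the notation of (3), and put $\eta_n=\rho_n/3$. Each of the first $t_{n+1}$ moves has length at least $\rho_n/2>\eta_n$. A sweep moves each coordinate at most once, so a sweep containing one of these moves fails the stopping test. Hence
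$$N(\eta_n)\ge\frac{a_{n+1}}3\ge\frac{\rho_{n-1}}{6\rho_n}\ge\frac1{36Q_n\eta_n}.$$
Now $\eta_n<1/a_{n+1}$, while $Q_n$ depends only on $a_1,\dots,a_n$. Choose $a_{n+1}$ inductively so large that $\omega\le1/(36Q_n)$ on $(0,1/a_{n+1})$. This proves (4). □

The starting points above have three support vectors, and "almost every" refers to the three-dimensional set $U$. Since the bounds hold for every order, the lower bounds on $G_k$ also hold in expectation under random orders. On the same instances and from the same starting points, Algorithm 2 converges linearly by Theorem 2.

## 5 Conclusion

With linearized subproblems, coordinate descent for ramp-LPSVM always converges and meets its stopping test within $o(1/\eta)$ sweeps, and this order cannot be improved. The rate is Q-linear with two moving coordinates and can be arbitrarily slow with three. A correction that reads the scale of the gap from the residuals restores a Q-linear rate in conditional mean for every kernel, with the global optimal value as its limit and $O(m^2)$ expected additional work per iteration. Our lower bounds use the linear kernel. We leave open whether the unmodified algorithm can be equally slow, for every order, with a Gaussian kernel.

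## References

1. Adcock B, Colbrook MJ, Neyra-Nesterenko M (2023) Restarts subject to approximate sharpness: a parameter-free and optimal scheme for first-order methods. arXiv:2301.02268
2. Applegate D, Hinder O, Lu H, Lubin M (2021) Faster first-order primal-dual methods for linear programming using restarts and sharpness. arXiv:2105.12715
3. Collobert R, Sinz F, Weston J, Bottou L (2006) Trading convexity for scalability. In: Proc 23rd ICML, pp 201–208
4. Cortes C, Vapnik V (1995) Support-vector networks. Mach Learn 20:273–297
5. Diamond HG, Vaaler JD (1986) Estimates for partial sums of continued fraction partial quotients. Pac J Math 122:73–82
6. Feng Z, Yuan Y (2026) A perturbed DCA for computing d-stationary points of nonsmooth DC programs. arXiv:2601.02084
7. Gladin E, Ibodova E (2026) Boundary geometry and global rates of cyclic coordinate descent for SVM duals. arXiv:2609.39240
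8. Greenstein D, Hallak N (2026) Achieving directional-stationarity from a single random direction step. arXiv:2605.22045
9. Hoffman AJ (1952) On approximate solutions of systems of linear inequalities. J Res Natl Bur Stand 49:263–265
10. Hu Z, Liu X, Zeng S, Zhang J (2026) Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints. arXiv:2609.29888
11. Huang X, Shi L, Suykens JAK (2014) Ramp loss linear programming support vector machine. J Mach Learn Res 15:2185–2211
12. Kerckhoff SP (1985) Simplicial systems for interval exchange maps and measured foliations. Ergod Theory Dyn Syst 5:257–271
13. Lévy P (1936) Sur le développement en fraction continue d'un nombre choisi au hasard. Compos Math 3:286–303
14. Lin Q, Lu Z, Xiao L (2014) An accelerated proximal coordinate gradient method and its application to regularized empirical risk minimization. arXiv:1407.1296
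15. Luo ZQ, Tseng P (1993) Error bounds and convergence analysis of feasible descent methods: a general approach. Ann Oper Res 46:157–178
16. Nesterov Y (2005) Smooth minimization of non-smooth functions. Math Program 103:127–152
17. Pang JS, Razaviyayn M, Alvarado A (2017) Computing B-stationary points of nonsmooth DC programs. Math Oper Res 42:95–118
18. Renegar J, Grimmer B (2018) A simple nearly-optimal restart scheme for speeding-up first order methods. arXiv:1803.00151
19. Voráček V, Werner T (2024) Convergence of some convex message passing algorithms to a fixed point. In: Proc 41st ICML. arXiv:2403.07004
20. Wang PW, Lin CJ (2014) Iteration complexity of feasible descent methods for convex optimization. J Mach Learn Res 15:1523–1548
21. Xi X, Huang X, Suykens JAK, Wang S (2016) Coordinate descent algorithm for ramp loss linear programming support vector machines. Neural Process Lett 43:887–903
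22. Yuan G (2021) Coordinate descent methods for DC minimization: optimality conditions and global convergence. arXiv:2109.04228
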